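# A short proof of the opPINN error estimate for the Fokker–Planck–Landau equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Jang and Hwang bounded the $L^2$ error of their opPINN approximation to the homogeneous Fokker–Planck–Landau (FPL) equation in terms of the loss, the errors of two operator surrogates, and a truncation error. We give a short, self-contained proof for the same dimensions and potentials. The errors in the collision term are collected in one flux, which is controlled by one inequality. The proof needs no bound on the gradient of the network inside the domain and no hypothesis on the divergence of the drift surrogate. For errors up to size one, the constant does not depend on the network. Two examples show that the original statement needs correction and has to be read in the form reached at the end of its proof.

*Key words and phrases.* Fokker–Planck–Landau equation, physics-informed neural network, operator learning, energy estimate.

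## 1. Introduction

### 1.1. Motivation and main results

The FPL equation describes grazing collisions in a plasma. Its diffusion and drift coefficients are integrals of the unknown and are expensive to evaluate. The opPINN method of Lee, Jang and Hwang [12] replaces them by learned surrogates. It then trains a network $f^{nn}$ on the resulting equation in a velocity ball $V$ of radius $R$.

Let $f$ be the exact solution, and put
$$E=\|f^{nn}-f\|_{L^\infty(0,T;L^2(V))}.$$
The convergence theorem [12, Theorem 3.7], in the form reached in the last display of its proof, is
$$E^2\le C\,(Loss_{Total}+\varepsilon_D+\varepsilon_F+\epsilon).\tag{1.1}$$
Here $\varepsilon_D,\varepsilon_F$ are the surrogate errors and $\epsilon$ is the truncation error. The constant in that proof depends on $f$. Through the constants called $M_1,M_5,M_9$ there, it also depends on the suprema of $|f^{nn}|$ and $|\nabla f^{nn}|$.

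The printed statement omits the square and the parentheses in (1.1), and lets $C$ depend only on $T,R,d$. Read literally, it is false (Section 4). We therefore prove (1.1), in a stronger form.

The contributions of this paper are the following.

- **A simpler proof.** The proof in [12] treats diffusion and drift separately, expands the drift into four terms, and splits convolutions into near and far regions three times. We remove the tail of $f$ once and keep the error equation in divergence form. All interior error terms from the collision operator are then covered by the single bound (A.5).
- **Fewer inputs.** We do not use the hypothesis of [12] on the divergence of the drift surrogate. We also replace the ellipticity theorem quoted there by a short compactness argument.
- **A stronger conclusion.** We bound $\min\{1,E^2\}$ with a constant independent of the network, and with $\varepsilon_D^2+\varepsilon_F^2$ in place of $\varepsilon_D+\varepsilon_F$. This gives (1.1) with a constant that involves the network only through its $L^\infty_tL^2_v$ norm. For large errors, some dependence on the network is unavoidable.

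### 1.2. The Fokker–Planck–Landau equation

Let $d\in\{2,3\}$. We consider
$$\partial_tf=\nabla\cdot\big(D(f)\nabla f-F(f)f\big),\qquad f(0,\cdot)=f_0,\tag{1.2}$$
on $[0,T]\times\mathbb R^d$, where
$$D(f)=\Phi*f,\qquad F(f)=\Phi*\nabla f,\qquad \Phi(z)=\Lambda|z|^\gamma\big(|z|^2I_d-z\otimes z\big),\quad\Lambda>0.$$
Gradients and convolutions act in the velocity variable. As in [12], we assume
$$\gamma>\max\{-d/2-2,\,-d-1\}.\tag{1.3}$$
This includes the Coulomb case $d=3$, $\gamma=-3$. Since $\Phi$ is smooth away from the origin and homogeneous of degree $\gamma+2$, condition (1.3) gives
$$\Phi\in L^2_{loc}(\mathbb R^d)\cap W^{1,1}_{loc}(\mathbb R^d).\tag{1.4}$$

By a *solution* we mean a nonnegative classical solution with positive mass at each time. Thus $f,\partial_tf,\nabla f,\nabla^2f$ are continuous. Mass is conserved, so the last condition only excludes $f\equiv0$, which the ellipticity property [12, (3.5)] also excludes. Throughout, $V$ is the closed ball of radius $R$ about the origin and $n$ is its outward unit normal.

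### 1.3. Fundamental properties of the diffusion matrix and the equilibrium state

For every solution there is $\kappa>0$ such that
$$\xi\cdot D(f)(t,v)\,\xi\ge\kappa|\xi|^2\qquad\text{for }(t,v)\in[0,T]\times V,\ \xi\in\mathbb R^d.\tag{1.5}$$
Indeed, for $|\xi|=1$ the left side equals
$$\Lambda\int_{\mathbb R^d}|z|^\gamma\big(|z|^2-(z\cdot\xi)^2\big)f(t,v-z)\,dz .$$
This is positive, because the factor in front of $f$ is positive off the line $\mathbb R\xi$. It is lower semicontinuous in $(t,v,\xi)$ by Fatou's lemma. Hence it has a positive lower bound on the compact set $[0,T]\times V\times S^{d-1}$.

We also recall that each Maxwellian $u=\lambda e^{-|v-c|^2/2}$ satisfies
$$D(u)\nabla u-F(u)u=0,\tag{1.6}$$
because $\Phi(z)z=0$. This is needed only for the examples.

### 1.4. Related works

Desvillettes and Villani [5, Proposition 4] proved a quantitative lower bound on $D(f)$ for hard potentials. The argument for (1.5) is a qualitative version of their observation that the mass cannot concentrate near a line. Chern and Gualdani [3] proved uniqueness in the Coulomb case by estimating the difference of two solutions, and Alonso, Bagland, Desvillettes and Lods [2] extended their strategy. Tabary [15] and Ilin [9] proved stability in relative entropy. Writing the drift as $(\nabla\cdot\Phi)*f$ and bounding coefficient differences by the Cauchy–Schwarz and Young inequalities is standard; see, for example, [9, Lemma 3.3].

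On the numerical side, Filbet, Gui and He [6] estimated the truncation and discretization errors of a spectral method for the Coulomb case. Ilin [9] bounded the error of score-based methods by their training loss, and Kim, Son, Kim and Lee [10] analyzed a neural particle method. These results concern other schemes and other measures of the residual.

Physics-informed neural networks (PINNs) were developed by Raissi, Perdikaris and Karniadakis [14]. Energy estimates and Gronwall's inequality were used to analyze them for the kinetic Fokker–Planck equation in [8] and for the Boltzmann equation in [1]. The closest work is [12], which contains the only earlier proof of (1.1) known to us. We keep its basic plan of testing the error equation against the error and using the ellipticity of $D(f)$.

Two further devices in our proof are classical. The gradient bound in Section A.1 uses E. Landau's interpolation argument [11]. Controlling a nonlinear term for as long as the perturbation stays small is familiar from Guo's work near Maxwellians [7] and from a posteriori estimates for the Navier–Stokes equations [4].

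### 1.5. Outline of the paper

Section 2 recalls the two steps of opPINN. Section 3 states the hypotheses and the theorem. Section 4 gives the two examples, and Section 5 concludes. The proof of the theorem is in Appendix A.

## 2. Methodology: the opPINN framework

### 2.1. Step 1: Surrogates for the collision coefficients

The first step of [12] produces maps $D^{nn}$ and $F^{nn}$ that approximate $D$ and $F$. They send a function on $V$ to a matrix field and a vector field on $V$, respectively. Only their accuracy enters the analysis.

### 2.2. Step 2: The network and its loss

The second step produces a network $f^{nn}$ on $[0,T]\times V$, of class $C^1$ in $t$ and $C^2$ in $v$, which is extended by zero outside $V$. For a scalar or vector function $u$, define
$$\mathcal Ku(v)=\int_V\Phi(v-v_*)u(v_*)\,dv_*,\qquad v\in V.$$
As in [12], derivatives of $f^{nn}$ are classical ones, taken from inside on $\partial V$. Thus
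$$D(f^{nn})=\mathcal Kf^{nn},\qquad F(f^{nn})=\mathcal K\nabla f^{nn}.\tag{2.1}$$
The residual and the loss are
$$r=\partial_tf^{nn}-\nabla\cdot\big(D^{nn}(f^{nn})\nabla f^{nn}-F^{nn}(f^{nn})f^{nn}\big),\tag{2.2}$$
$$Loss_{Total}=\int_0^T\|r(t)\|_{L^2(V)}^2\,dt+\|f^{nn}(0)-f_0\|_{L^2(V)}^2 .\tag{2.3}$$
As in [12], the surrogate outputs are understood to be regular enough for the loss to be defined and for the divergence theorem to apply to the flux in (2.2). No bound on their derivatives is used.

## 3. On convergence of the neural network solution

We use the following hypotheses from [12, Section 3].

**Assumption.** There are positive numbers $G,\alpha,\epsilon,\varepsilon_D,\varepsilon_F$ such that, for every $t\in[0,T]$,
$$f\le Ge^{-\alpha|v|^2}\quad\text{on }\mathbb R^d,\tag{3.1}$$
$$|\partial_v^k(f-f^{nn})|\le\epsilon\quad\text{on }\partial V\cup(\mathbb R^d\setminus V),\ \text{for }|k|\le2,\tag{3.2}$$
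$$|D^{nn}(f^{nn})-D(f^{nn})|\le\varepsilon_D,\qquad|F^{nn}(f^{nn})-F(f^{nn})|\le\varepsilon_F\quad\text{on }V.\tag{3.3}$$

In [12] the surrogate errors are measured in an unspecified norm $\|\cdot\|_{op}$. Condition (3.3) is the form in which that norm is used in [12, Appendix A].

**Theorem 3.1** (Convergence of the neural network solution). *Let $d\in\{2,3\}$, let $\gamma$ satisfy (1.3), and let $f$ be a solution of (1.2). Assume (3.1)–(3.3). Then*
$$\min\{1,E^2\}\le Ce^{CT}\big(Loss_{Total}+\varepsilon_D^2+\varepsilon_F^2+\epsilon\big),\tag{3.4}$$
*and consequently*
$$E^2\le Ce^{CT}\Big(1+\|f^{nn}\|^2_{L^\infty(0,T;L^2(V))}\Big)\big(Loss_{Total}+\varepsilon_D+\varepsilon_F+\epsilon\big).\tag{3.5}$$
*The constant $C$ depends only on $d,\gamma,\Lambda,R,G,\alpha$, the number $\kappa$ in (1.5), and $\sup_{[0,T]\times V}|\nabla f|$.*

*Proof.* See Appendix A. $\square$

**Remark 3.2** (Relation to the original theorem). Estimate (3.5) is (1.1), with no smallness or sign condition on the network. Whenever the right side of (3.4) is less than one, we also get
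$$E\le (Ce^{CT})^{1/2}\big(\sqrt{Loss_{Total}}+\varepsilon_D+\varepsilon_F+\sqrt\epsilon\big).$$
This has two features of the printed statement that the proof in [12] does not give: a constant independent of the network, and linear dependence on $\varepsilon_D,\varepsilon_F$.

**Remark 3.3** (The operator norm). One may instead read $\|\cdot\|_{op}$ as a relative error, so that the right sides of (3.3) are multiplied by $\|f^{nn}(t)\|_{L^2(V)}$. The theorem still holds, because the proof uses (3.3) only at times when $\|f^{nn}(t)-f(t)\|_{L^2(V)}\le1$.

## 4. Examples

The examples in this section concern the wording of [12, Theorem 3.7] and are not used in the proof of Theorem 3.1. Both have $\gamma=0$, so $\Phi$ is a polynomial. Both also satisfy the additional hypothesis $|\nabla\cdot(F^{nn}-F)(f^{nn})|\le\varepsilon_F$ of [12].

In each example we give a smooth positive function $g$ in place of $f^{nn}$. The hypotheses constrain the surrogates only through their errors, so we prescribe their outputs along $g$ and take them to be exact on other inputs.

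To pass to networks, we use Li's theorem [13, Theorem 2.1]. It implies that a function smooth near a compact set can be approximated uniformly on that set, together with its derivatives up to order two, by one-hidden-layer $\tanh$ networks. Apply it to $g$, or to $\log(e^g-1)$ if the network ends with a softplus, and keep the prescribed outputs. The networks converge to $g$ in $C^2$, so $E$, the loss and the three error bounds change arbitrarily little.

Write $\mu(v)=e^{-|v|^2/2}$.

### 4.1. The constant must multiply the surrogate error

The inequality printed in [12] is
$$E\le C\,Loss_{Total}+\varepsilon_D+\varepsilon_F+\epsilon.\tag{4.1}$$
Fix $s>0$. Take the stationary solution $f=\lambda\mu$, with $\lambda$ chosen so that $\|f(\cdot-sTe_1)-f\|_{L^2(\mathbb R^d)}=2s$. Put $u(t,v)=f(v-ste_1)$ and
$$g=u\ \text{ on }V,\qquad D^{nn}(g)=D(u),\qquad F^{nn}(g)=F(u)+se_1 .$$
For $R>1$ the inputs at different times are distinct, since $\partial_tg(t,-e_1)<0$. This property survives the approximation, so the prescription is consistent.

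By (1.6), the residual is $\partial_tu+s\partial_1u=0$. Also $g(0)=f$ on $V$, so the loss vanishes. As $R\to\infty$, Gaussian decay allows $\epsilon\to0$, $\varepsilon_D\to0$ and $\varepsilon_F\to s$, while $\liminf E\ge2s$. Hence (4.1) fails for large $R$, even if $C$ may depend on $f$ and on a $C^2$ bound for the network.

### 4.2. For large errors the constant must depend on the network

Fix $R$ and $T$. Let $\Gamma(\sigma,v)=(4\pi\sigma)^{-d/2}e^{-|v|^2/(4\sigma)}$ be the heat kernel. For $s,\tau\in(0,1)$, put
$$f=s\mu,\qquad g(t,v)=s\,\Gamma\big(s(T+\tau-t),v\big)\ \text{ on }V,\qquad D^{nn}(g)=-sI_d,\qquad F^{nn}(g)=0 .$$
The following bounds are uniform in $\tau$.

- Since $\partial_tg=-s\Delta g$, the residual vanishes. Since $\|\Gamma(\sigma,\cdot)\|_{L^2(\mathbb R^d)}^2=(8\pi\sigma)^{-d/2}$, the loss is $O(s^{2-d/2})$.
- The function $\Gamma$ and its velocity derivatives are bounded on $(0,\infty)\times\partial V$. So we may take $\epsilon=O(s)$.
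- We have $\int_Vg\le s$, and hence $D(g)=O(s)$. An integration by parts shows that $F(g)$ and $\nabla\cdot F(g)$ are $O(s)$. So we may take $\varepsilon_D,\varepsilon_F=O(s)$.

Thus $Loss_{Total}+\varepsilon_D+\varepsilon_F+\epsilon$ is arbitrarily small for small $s$. Yet for each fixed $s$, we have $\|g(T)\|_{L^2(V)}\to\infty$ as $\tau\to0$. Therefore neither $E$ nor $E^2$ is bounded by this sum times a constant depending only on $T,R,d$ and $f$. In particular, the minimum in (3.4) cannot be removed.

## 5. Conclusion

The opPINN error estimate follows from two properties of the kernel. Local square integrability controls the coefficient errors in the supremum norm, and local integrability of the gradient controls the drift error in $L^2$. In divergence form these give one flux bound, which the diffusion absorbs.

The result shares two limitations with [12]. It concerns the integral loss (2.3) rather than a quadrature of it. It is also a bound at a fixed radius, where $\epsilon$ is at least the supremum of $f$ outside $V$. We have not tracked the dependence of $C$ on $R$ and make no claim about the limit $R\to\infty$.

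## Appendix A. Proof of Theorem 3.1

Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(V)$ and $L^\infty(V)$. Constants, including those implicit in $\lesssim$, depend only on the quantities listed in the theorem. Put
$$g=f^{nn},\qquad h=g-f,\qquad\delta=(\varepsilon_D^2+\varepsilon_F^2+\epsilon)^{1/2},$$
$$x(t)=\|\nabla h(t)\|,\qquad y(t)=\big(\|h(t)\|^2+\delta^2\big)^{1/2}.$$
In Sections A.1–A.3 we fix a time at which $y\le1$. Then $\epsilon\le\sqrt\epsilon\le\delta\le y\le1$.

### A.1. The tail

Outside $V$ we have $g=0$, so (3.2) bounds $f$ and its first and second derivatives by $\epsilon$ there. Let $v\notin V$, and choose the sign of $\omega=\pm e_i$ so that $\omega\cdot v\ge0$. Then $|v+s\omega|\ge|v|$ for all $s>0$. Taylor's formula and (3.1) give
$$|\partial_if(v)|\le\frac{|f(v+s\omega)-f(v)|}{s}+\frac{s\epsilon}2\le\frac{Ge^{-\alpha|v|^2}}{s}+\frac{s\epsilon}2 .$$
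Choose $s=\epsilon^{-1/2}e^{-\alpha|v|^2/2}$. Since also $f^2\le\epsilon\,Ge^{-\alpha|v|^2}$, we obtain
$$f+|\nabla f|\lesssim\sqrt\epsilon\,e^{-\alpha|v|^2/2}\qquad\text{outside }V.$$
The kernel $\Phi$ is locally integrable and grows at most polynomially. Therefore
$$\|D(f)-\mathcal Kf\|_\infty+\|F(f)-\mathcal K\nabla f\|_\infty\lesssim\sqrt\epsilon .\tag{A.1}$$

### A.2. The coefficients

For $u\in C^1(V)$ we have
$$\|\mathcal Ku\|_\infty\lesssim\|u\|,\qquad\|\mathcal K\nabla u\|_\infty\lesssim\|\nabla u\|,\qquad\|\mathcal K\nabla u\|\lesssim\|u\|+\|u\|_{L^1(\partial V)} .\tag{A.2}$$
The first two bounds are the Cauchy–Schwarz inequality, since $\Phi\in L^2(B_{2R})$. For the third, (1.4) allows us to integrate by parts:
$$\mathcal K\nabla u(v)=\int_V(\nabla\cdot\Phi)(v-v_*)\,u(v_*)\,dv_*+\int_{\partial V}\Phi(v-v_*)\,n(v_*)\,u(v_*)\,dS(v_*) .$$
By Young's inequality, the first term has $L^2(V)$ norm at most $\|\nabla\cdot\Phi\|_{L^1(B_{2R})}\|u\|$. By Minkowski's inequality, the second has norm at most $\|\Phi\|_{L^2(B_{2R})}\|u\|_{L^1(\partial V)}$.

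Define the coefficient errors
$$a=D^{nn}(g)-D(f),\qquad b=F^{nn}(g)-F(f).$$
By (2.1), (3.3) and (A.1),
$$\|a-\mathcal Kh\|_\infty+\|b-\mathcal K\nabla h\|_\infty\lesssim\delta .$$
Apply (A.2) to $h$, which satisfies $|h|\le\epsilon$ on $\partial V$, and to $f$. Together with (A.1), this gives
$$\|a\|_\infty+\|b\|\lesssim y,\qquad\|b\|_\infty\lesssim1+x,\qquad\|D(f)\|_\infty+\|F(f)\|_\infty\lesssim1 .\tag{A.3}$$

### A.3. The energy estimate

Subtracting (1.2) from (2.2) gives
$$\partial_th=\nabla\cdot\big(D(f)\nabla h+H\big)+r,\qquad H=a\nabla g-bg-F(f)h .\tag{A.4}$$
Since $g=f+h$, (A.3) yields
$$\|H\|\le\|a\|_\infty\big(\|\nabla f\|+x\big)+\|b\|\,\|f\|_\infty+\big(\|b\|_\infty+\|F(f)\|_\infty\big)\|h\|\lesssim y\,(1+x).\tag{A.5}$$

On $\partial V$, both $h$ and $\nabla h$ are $O(\epsilon)$ by (3.2). So are $f$ and $\nabla f$, by continuity from outside, and hence so are $g$ and $\nabla g$. By (A.3),
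$$|h|\,\big|D(f)\nabla h+H\big|\lesssim\epsilon^2(1+x)\le y^2+xy\qquad\text{on }\partial V.\tag{A.6}$$

Multiply (A.4) by $h$ and integrate by parts. Using (1.5), (A.5) and (A.6), we find a constant $C_0>0$ such that
$$\begin{aligned}\frac12\frac{d}{dt}y^2&=-\int_V\nabla h\cdot\big(D(f)\nabla h+H\big)\,dv+\int_{\partial V}h\,\big(D(f)\nabla h+H\big)\cdot n\,dS+\int_Vhr\,dv\\&\le-\kappa x^2+C_0\big(x^2y+xy+y^2\big)+y\|r\| .\end{aligned}$$
Let $y_0=\min\{1,\kappa/(2C_0)\}$. If $y\le y_0$, then
$$C_0x^2y\le\frac\kappa2x^2,\qquad C_0xy\le\frac\kappa2x^2+\frac{C_0^2}{2\kappa}y^2,\qquad y\|r\|\le\frac12y^2+\frac12\|r\|^2 .$$
The terms in $x^2$ cancel. With $C_1=C_0^2/\kappa+2C_0+1$, we obtain
$$\frac d{dt}y^2\le C_1y^2+\|r\|^2\qquad\text{at almost every time at which }y\le y_0.\tag{A.7}$$

### A.4. Gronwall's inequality

The function $Z=\min\{y^2,y_0^2\}$ is Lipschitz on $[0,T]$. Where $y<y_0$, (A.7) applies to it. Where $y\ge y_0$, it is at its maximum, so $Z'=0$ almost everywhere on that set. Hence $Z'\le C_1Z+\|r\|^2$ almost everywhere on $[0,T]$. By Gronwall's inequality and (2.3),
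$$y_0^2\min\{1,\|h(t)\|^2\}\le Z(t)\le e^{C_1T}\Big(y(0)^2+\int_0^T\|r\|^2\,dt\Big)=e^{C_1T}\big(Loss_{Total}+\delta^2\big).$$
Taking the supremum over $t$ proves (3.4) with $C=\max\{C_1,y_0^{-2}\}\ge1$.

In (3.4) we may replace $\varepsilon_D^2+\varepsilon_F^2$ by $\varepsilon_D+\varepsilon_F$. This is clear if both numbers are at most one, and otherwise the new right side exceeds one. Finally,
$$E^2=\max\{1,E^2\}\min\{1,E^2\}\lesssim\Big(1+\sup_{t\in[0,T]}\|g(t)\|^2\Big)\min\{1,E^2\},$$
which gives (3.5) after enlarging $C$. $\square$
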